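\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\ls}{\lesssim}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{The Optimal Modulus of Continuity for\\ Universal Skorokhod Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

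\begin{document}
\maketitle

\begin{abstract}
A universal Skorokhod embedding assigns to each centered law $\mu$ with finite variance an integrable stopping time $T_\mu$ of a single Brownian motion, with $B_{T_\mu}\sim\mu$. We determine how stably $T_\mu$ can depend on $\mu$. For two given laws, the least possible value of $\E|T_\mu-T_\nu|$ is comparable to their second-order Zolotarev distance $\zeta$. We construct one nonrandomized embedding that satisfies $\P(|T_\mu-T_\nu|>t)\le C\zeta(\mu,\nu)/t$ for all pairs, and that is Lipschitz in mean up to a logarithm. We then show that no universal embedding avoids the logarithm, however it is randomized. For laws on $[-1,1]$, the optimal modulus of continuity in mean has exact order $\eps\log(1/\eps)$.

As applications, we find the optimal modulus on $[-1,1]$ for every positive moment of $|T_\mu-T_\nu|$, and we prove a uniform rate for stopping times under empirical $\sigma$-fields when the target density is bounded below.
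\end{abstract}

\section{Introduction}

A solution of the Skorokhod embedding problem takes a probability distribution as input and returns a time at which to stop Brownian motion. Many solutions are known \cite{Obl04}, and they are usually compared by what they achieve for one fixed input. When the input is known only approximately, a different question matters: if two distributions are close, can we arrange to stop the same Brownian path at nearly the same time?

This question arises from Raban's work on information resolution \cite{Rab25}. Extending Dubins' construction \cite{Dub68}, Raban cuts the line at iid random points and embeds the martingale $\E[X\mid\mc F_n]$, where $X\sim\mu$ and $\mc F_n$ is generated by the first $n$ cuts. He observes that cuts drawn from a fixed law with full support serve all targets $\mu$ at once. The result is a map from distributions to stopping times. Our goal is to find out how regular any such map can be.

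Let $\mc P$ be the set of centered laws on $\R$ with finite variance, and let $\mc P[-1,1]$ consist of those supported on $[-1,1]$. Let $B$ be a standard Brownian motion with respect to a filtration $(\mc G_t)$ satisfying the usual conditions.

\begin{defn}
An \emph{embedding} of $\mu\in\mc P$ is a stopping time $T$ with $\E T<\infty$ and $B_T\sim\mu$. A \emph{universal embedding} on $\mc Q\subseteq\mc P$ is a family $(T_\mu)_{\mu\in\mc Q}$ of embeddings, all for the same $B$ and $(\mc G_t)$. It is \emph{nonrandomized} if $(\mc G_t)$ is the augmented filtration of $B$.
\end{defn}

The problem determines its own metric on $\mc P$. Write $u_\mu(x):=\int|x-y|\,d\mu(y)$ for the potential of $\mu$, and set
\[
\zeta(\mu,\nu):=\int_\R|u_\mu(x)-u_\nu(x)|\,dx .
\]
This is twice Zolotarev's ideal metric of order two \cite{Zol97}. If $u_\mu\le u_\nu$, that is, if $\mu$ precedes $\nu$ in convex order, then $\zeta(\mu,\nu)=\Var\nu-\Var\mu$. Any two embeddings satisfy $\E|T_\mu-T_\nu|\ge\zeta(\mu,\nu)$, and embeddings designed for the pair achieve $3\zeta(\mu,\nu)$ (Proposition~\ref{pair}). A universal embedding must choose $T_\mu$ without knowing $\nu$, and the embeddings built from cuts pay heavily for this.

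\begin{ex}\label{sharp-cuts}
Suppose the first cut $\xi$ is common to all targets and $p:=\P(|\xi|\le1/2)>0$. This covers Dubins' embedding, where $\xi=0$, and Raban's universal embeddings. Let $\mu=\mathrm{Unif}[-1,1]$. Partition $[-1,1]$ by a grid of mesh $\delta\le1/8$, and obtain $\nu$ by moving the mass of each cell to its midpoint. Then $\zeta(\mu,\nu)\le\delta^2/12$. By averaging over shifts, we can place the grid so that the distribution functions satisfy
\[
\E\big[|F_\mu(\xi)-F_\nu(\xi)|;\,|\xi|\le1/2\big]\ge p\delta/8 .
\]
Each embedding begins with an exit time that decides on which side of $\xi$ it will finish. Given $\xi$, the two decisions disagree with probability at least $|F_\mu(\xi)-F_\nu(\xi)|$. The embedding that decides later still has to produce its entire conditional law on the chosen side. When $|\xi|\le1/2$, the second moment of that law about $\xi$ is at least an absolute constant $c>0$. Hence
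\[
\E|T_\mu-T_\nu|=\E(B_{T_\mu}-B_{T_\nu})^2\ge cp\delta/8\ge (cp/8)\sqrt{\zeta(\mu,\nu)} .
\]
\end{ex}

We remove this square root by replacing each random cut with its average. The resulting embedding is nonrandomized, and for all distinct $\mu,\nu\in\mc P$ and $t>0$ it satisfies
\[
\P(|T_\mu-T_\nu|>t)\ls\frac{\zeta(\mu,\nu)}{t},\qquad
\E|T_\mu-T_\nu|\ls\zeta(\mu,\nu)\Big(1+\log\frac{\kappa(\mu,\nu)}{\zeta(\mu,\nu)}\Big).
\]
Here $\kappa(\mu,\nu):=2\int|x|\,|F_\mu(x)-F_\nu(x)|\,dx$ is the second difference pseudomoment, which is at most $\Var\mu+\Var\nu$. The first inequality is exactly what Markov's inequality would give for an embedding that is Lipschitz from $\zeta$ to $L^1$. Nevertheless, we prove that no such embedding exists. On $\mc P[-1,1]$,
\[
\inf_{(T_\mu)}\ \sup_{\zeta(\mu,\nu)\le\eps}\E|T_\mu-T_\nu|\asymp\eps\log(1/\eps),\qquad 0<\eps\le1/2,
\]
where the infimum runs over all universal embeddings on all filtered probability spaces.

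Dependence on the target has been studied in other forms. Root \cite{Roo69} showed that convergence of barriers gives convergence in probability of their hitting times. Guo \cite{Guo17} obtained convergence rates for the values of optimal embedding problems, and Toneian \cite{Ton26} selected optimal embeddings measurably in the target. The closest negative result we know is due to Juillet \cite{Jui16}: laws that increase in convex order along a partially ordered set need not be the marginals of a martingale. This rules out the identity $\E|T_\mu-T_\nu|=\zeta(\mu,\nu)$, which would make $T_\mu$ monotone in $\mu$, but it leaves room for a constant factor. Nor do the laws alone obstruct a Lipschitz bound, since the quantile coupling has $\E(X_\mu-X_\nu)^2\ls\zeta(\mu,\nu)$ for all pairs by Rio's inequality \cite{Rio09}; see also \cite{BB25}. We know of no earlier embedding that is nearly Lipschitz in $\zeta$, and of no earlier obstruction to a Lipschitz one.

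\paragraph*{Outline.} The paper is organized as follows.
\begin{itemize}
\item[-] In Section~\ref{upper-section}, we construct the embedding and prove its stability in mean. The proof of the tail bound is in Appendix~\ref{tail-appendix}.
\item[-] In Section~\ref{lower-section}, we prove the matching lower bound for arbitrary universal embeddings.
\item[-] In Section~\ref{app-section}, we find the optimal modulus on $\mc P[-1,1]$ for all positive moments and return to empirical $\sigma$-fields.
\end{itemize}
Implied constants and the letter $C$ are absolute unless we say otherwise. We have not tried to optimize them.

\section{Stability of embeddings}\label{upper-section}

We begin with standard facts about potentials; see \cite{CW76,Cox08,Obl04}. For an integrable stopping time $S$, put $u_S(x):=\E|B_S-x|$. Tanaka's formula gives $u_S(x)-|x|=\E L^x_S$, where $L^x$ is local time at $x$. Integrating in $x$ gives $\int(u_S(x)-|x|)\,dx=\E S$. For two integrable stopping times, it follows that
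\begin{equation}\label{d-def}
d_{S,S'}(x):=\E|L^x_S-L^x_{S'}|=u_S(x)+u_{S'}(x)-2u_{S\wedge S'}(x)\ge|u_S(x)-u_{S'}(x)|
\end{equation}
and
\begin{equation}\label{d-int}
\int_\R d_{S,S'}(x)\,dx=\E|S-S'|=\E(B_S-B_{S'})^2 .
\end{equation}

Let $O$ be a finite union of bounded open intervals. Set $\Phi_O(S):=\inf\{t\ge S:B_t\notin O\}$, which is increasing in both $O$ and $S$. Let $H_O\varphi$ agree with $\varphi$ off $O$ and interpolate linearly across each component of $O$. The operator $H_O$ is linear and positive, and it increases neither sup norms nor Lipschitz constants. Moreover,
\begin{equation}\label{balayage}
\E[\varphi(B_{\Phi_O(S)})\mid\mc G_S]=H_O\varphi(B_S),\qquad u_{\Phi_O(S)}=H_Ou_S .
\end{equation}
Chacon and Walsh \cite{CW76} iterate \eqref{balayage} to prove the following: if $\rho,\mu\in\mc P$ and $u_\rho\le u_\mu$, then every embedding $S$ of $\rho$ can be continued to an embedding $T\ge S$ of $\mu$.

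Our first proposition justifies the choice of $\zeta$. Its proof uses the greatest lower bound of two laws in convex order \cite{KR00}.

\begin{prop}\label{pair}
For $\mu,\nu\in\mc P$, the infimum of $\E|T-T'|$ over embeddings $T$ of $\mu$ and $T'$ of $\nu$ lies between $\zeta(\mu,\nu)$ and $3\zeta(\mu,\nu)$.
\end{prop}

\begin{proof}
The lower bound follows from \eqref{d-def} and \eqref{d-int}. For the upper bound, let $w$ be the greatest convex minorant of $u_\mu\wedge u_\nu$. Since $|x|\le w\le u_\mu$, it is the potential of a law in $\mc P$. Embed that law and continue separately to $\mu$ and $\nu$. With $p:=u_\mu-w$ and $q:=u_\nu-w$, this gives
\[
\E|T-T'|\le\int(p+q)=\zeta(\mu,\nu)+2\int p\wedge q .
\]
Consider a component $(a,b)$ of $\{p\wedge q>0\}$. The function $w$ is affine there. The component is bounded: on an unbounded one, $w$ would equal $x$ or $-x$, and a potential that meets one of these asymptotes follows it from then on.

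On $[a,b]$, the functions $p$ and $q$ are convex and are positive in the interior, so neither vanishes at both endpoints. Say $p(a)=q(b)=0$. Then $p$ increases, $q$ decreases, and they meet at some $c$. By convexity, $\int_a^cp\le p(c)(c-a)/2\le\int_a^c(q-p)$, and the symmetric bound holds on $[c,b]$. Summing over components gives $\int p\wedge q\le\zeta(\mu,\nu)$.
\end{proof}

The function $f:=u_\mu-u_\nu$ is Lipschitz, vanishes at $\pm\infty$, and has $f'=2(F_\mu-F_\nu)$ a.e. Thus $\zeta=\int|f|\le\int|x||f'|=\kappa$, by Fubini's theorem. Also, $\kappa$ is the Wasserstein distance $W_1$ between the images of the two laws under $x\mapsto x|x|$. By Cauchy--Schwarz,
\begin{equation}\label{kappa}
\zeta(\mu,\nu)\le\kappa(\mu,\nu)\le\big(\sqrt{\Var\mu}+\sqrt{\Var\nu}\big)W_2(\mu,\nu).
\end{equation}

\begin{thm}[Stability in mean]\label{mean-thm}
There is a nonrandomized universal embedding on $\mc P$ such that, for all $\mu\ne\nu$,
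\[
\E|T_\mu-T_\nu|\le C\zeta(\mu,\nu)\Big(1+\log\frac{\kappa(\mu,\nu)}{\zeta(\mu,\nu)}\Big)\le C\kappa(\mu,\nu).
\]
\end{thm}

\begin{thm}[Lipschitz stability in weak $L^1$]\label{tail-thm}
The embedding constructed for Theorem~\ref{mean-thm} also satisfies
\[
\P(|T_\mu-T_\nu|>t)\le\frac{C\zeta(\mu,\nu)}{t}\qquad\text{for all }\mu,\nu\in\mc P,\ t>0 .
\]
\end{thm}

\subsection{Embeddings from averaged cuts}

Assume for now that $\mu\in\mc P$ has compact support. For $y\in\R$, the line
\[
\ell_y(x):=\int\sgn(y-z)(x-z)\,d\mu(z)
\]
is tangent to $u_\mu$ at $y$ and lies below $u_\mu$. If the line is cut at points $y_1,\dots,y_n$ that are not atoms of $\mu$, then the potential of $\E[X\mid\mc F_n]$ is $\max(|x|,\ell_{y_1},\dots,\ell_{y_n})$. So random cuts amount to the Chacon--Walsh construction with random tangents. The instability in Example~\ref{sharp-cuts} comes from the slope of a tangent, which reads $F_\mu$ at a single point.

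We therefore take the expectation of each random tangent before using it. Let $Z$ have density $(1-|z|)^+$. Call $j\in\Z$ \emph{admissible} if $|j|\ge2$. For $h\in2^\Z$ and admissible $j$, define
\[
\ell_{h,j}(x):=\E\,\ell_{h(j+Z)}(x),\qquad v_h:=\max_{|j|\ge2}\ell_{h,j}.
\]
For large $|j|$ we have $\ell_{h,j}(x)=\pm x$, so the maximum involves finitely many distinct lines. We omit $|j|\le1$ so that a perturbation near the origin does not affect all of the coarse scales.

\begin{lem}\label{geometry}
The averaged tangents have the following properties.
\begin{enumerate}
\item[(i)] $|x|\le v_{2h}\le v_h\le u_\mu\le v_h+6h$, and $v_h(x)=|x|$ if $\mu$ is supported on $[-h,h]$.
\item[(ii)] The maximum defining $v_h(x)$ is attained at some $j$ with $|jh-x|\le5h$.
\item[(iii)] $\ell_{h,j}\le v_{2h}$ outside $U_{h,j}:=((j-12)h,(j+12)h)$.
\end{enumerate}
\end{lem}

\begin{proof}
The two-scale relation for the triangular density gives
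\[
\ell_{2h,j}=\tfrac14\ell_{h,2j-1}+\tfrac12\ell_{h,2j}+\tfrac14\ell_{h,2j+1},
\]
and the three indices on the right are admissible. Hence $v_{2h}\le v_h$. Every $x$ is within $2h$ of some $jh$ with $j$ admissible, and $u_\mu(x)-\ell_y(x)\le2|x-y|$, so $u_\mu\le v_h+6h$. The rest of (i) is immediate.

For $y<y'$, the weight $\sgn(y'-z)-\sgn(y-z)$ is nonnegative and vanishes unless $z\in[y,y']$. Consequently,
\begin{equation}\label{unimodal}
y\mapsto\ell_y(x)\text{ is nondecreasing on }(-\infty,x]\text{ and nonincreasing on }[x,\infty).
\end{equation}
Let $j_+$ be the least admissible index with $(j_+-1)h\ge x$. Then $j_+h\le x+5h$, and \eqref{unimodal} gives $\ell_{h,j}(x)\le\ell_{h,j_+}(x)$ for $j\ge j_+$. The same argument on the left proves (ii).

For (iii), let $i$ be the least admissible index with $2(i-1)\ge j+1$. Then $2(i+1)\le j+12$. If $x\ge(j+12)h$, we have $h(j+Z)\le2h(i+Z)\le x$, so $\ell_{h,j}(x)\le\ell_{2h,i}(x)$ by \eqref{unimodal}. The other side is symmetric.
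\end{proof}

We insert the lines from coarse scales to fine ones, using 24 steps per scale. Choose $R\in2^\Z$ such that $\mu$ is supported on $[-R,R]$. For $n\ge1$, set
\[
h_n:=R\,2^{-\lceil n/24\rceil},\qquad J_n:=\{j:|j|\ge2,\ j\equiv n\!\!\pmod{24}\}.
\]
Starting from $u_0(x):=|x|$ and $T_0:=0$, define
\[
u_n:=u_{n-1}\vee\max_{j\in J_n}\ell_{h_n,j},\qquad O_n:=\{u_n>u_{n-1}\},\qquad T_n:=\Phi_{O_n}(T_{n-1}).
\]
By Lemma~\ref{geometry}(i), $u_{n-1}$ is the maximum of $v_{2h_n}$ and the lines of scale $h_n$ already inserted. Put
\[
g_{n,j}:=(\ell_{h_n,j}-u_{n-1})^+,\qquad j\in J_n .
\]
By convexity and Lemma~\ref{geometry}(iii), $\{g_{n,j}>0\}$ is a possibly empty open interval in $U_{h_n,j}\cap(-R,R)$. The intervals $U_{h_n,j}$ with $j\in J_n$ are disjoint. Therefore
\[
u_n=u_{n-1}+\sum_{j\in J_n}g_{n,j}=H_{O_n}u_{n-1},
\]
and \eqref{balayage} shows that $u_{T_n}=u_n$.

The times $T_n$ increase and are bounded by the exit time from $(-R,R)$. Since $u_n\to u_\mu$, their limit $T_\mu$ is an embedding of $\mu$. Doubling $R$ only adds 24 empty steps at the start, so $T_\mu$ does not depend on $R$. We extend the definition to all of $\mc P$ at the end of the proof of Theorem~\ref{mean-thm}.

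\subsection{Stability in mean}\label{mean-subsection}

Fix distinct compactly supported $\mu,\nu\in\mc P$, and use the same $R$ for both. We indicate the law by a superscript and abbreviate $f=u_\mu-u_\nu$, $\zeta=\zeta(\mu,\nu)$ and $\kappa=\kappa(\mu,\nu)$. For $j\in J_n$, let
\[
\eta_{n,j}:=\sup_x|g^\mu_{n,j}(x)-g^\nu_{n,j}(x)| .
\]
The next lemma says that each step sees only local averages of $f$.

\begin{lem}\label{local}
Let $h=h_n$, $j\in J_n$ and $V_{h,j}:=[(j-24)h,(j+24)h]$. On $U_{h,j}$, the function $u_{n-1}$ is a maximum of at most $C$ lines. Moreover,
\[
\eta_{n,j}\ls\min\Big\{\frac1h\int_{V_{h,j}\cap\{|y|\ge h\}}|f(y)|\,dy,\ \int_{V_{h,j}}|f'(y)|\,dy\Big\}.
\]
In particular, $\sum_{j\in J_n}\eta_{n,j}\ls\zeta/h_n$.
\end{lem}

\begin{proof}
Let $\Lambda$ consist of the pairs $(2h,i)$ with $i$ admissible and $|2i-j|\le22$, and the pairs $(h,i)$ inserted before step $n$ with $|i-j|\le23$. This set has bounded size and does not depend on the law. By Lemma~\ref{geometry}(ii) and (iii), $u_{n-1}=\max_{(h',i)\in\Lambda}\ell_{h',i}$ on $U_{h,j}$.

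Take $(h',i)\in\Lambda\cup\{(h,j)\}$, and let $\theta$ be the density of $h'(i+Z)$. It is Lipschitz and supported on $V_{h,j}\cap\{|y|\ge h\}$, with $\theta\le1/h$ and $|\theta'|\le1/h^2$. Integration by parts gives
\[
\ell^\mu_{h',i}(x)-\ell^\nu_{h',i}(x)=\int\big(f(y)+f'(y)(x-y)\big)\theta(y)\,dy=\int f(y)\big(2\theta(y)+(y-x)\theta'(y)\big)\,dy .
\]
For $x\in U_{h,j}$, the last kernel is bounded by $C/h$ and has integral $1$. So on $U_{h,j}$,
\[
|\ell^\mu_{h',i}-\ell^\nu_{h',i}|\ls\frac1h\int_{V_{h,j}\cap\{|y|\ge h\}}|f|,\qquad
|\ell^\mu_{h',i}-\ell^\nu_{h',i}-f(jh)|\ls\int_{V_{h,j}}|f'| .
\]
The expression $(\ell_{h,j}-\max_\Lambda\ell_{h',i})^+$ is $2$-Lipschitz in the values of the lines. It is also unchanged when one constant is added to all of them. This gives both bounds on $\eta_{n,j}$. The last claim follows because each point lies in at most 49 of the intervals $V_{h,j}$.
\end{proof}

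We must also control how a discrepancy created at one step grows during later steps. To do so, we compare both embeddings with the rule that ends each step as soon as either of them would. Let $K_n:=O^\mu_n\cap O^\nu_n$, and for $1\le n\le m$ define
\begin{equation}\label{hybrid}
S_{n,m}:=\Phi_{K_m}\circ\cdots\circ\Phi_{K_n}(T^\mu_{n-1}),\qquad
S'_{n,m}:=\Phi_{K_m}\circ\cdots\circ\Phi_{K_{n+1}}(T^\mu_n),
\end{equation}
where $S'_{n,n}=T^\mu_n$. Monotonicity of $\Phi$ gives $S_{n,m}\le S'_{n,m}$ and $S_{1,m}\le T^\nu_m$. Also $S'_{n,m}=S_{n+1,m}$ for $n<m$. Fix a final step $N$ and put $\Delta_n:=S'_{n,N}-S_{n,N}\ge0$. Then
\begin{equation}\label{telescope}
(T^\mu_N-T^\nu_N)^+\le T_N^\mu-S_{1,N}=\sum_{n=1}^N\Delta_n .
\end{equation}

\begin{lem}\label{propagation}
The function $s_n:=u_{S'_{n,n}}-u_{S_{n,n}}$ satisfies $0\le s_n\le\sum_{j\in J_n}\eta_{n,j}\mathbf 1_{U_{h_n,j}}$, and
\[
\E\Delta_n\ls h_n\sum_{j\in J_n}\eta_{n,j}\ls\zeta .
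\]
\end{lem}

\begin{proof}
Since $u^\mu_n$ is affine on each component of $K_n$, we have
\[
s_n=u^\mu_n-H_{K_n}u^\mu_{n-1}=H_{K_n}(u^\mu_n-u^\mu_{n-1})=\sum_{j\in J_n}H_{K_n}g^\mu_{n,j}.
\]
At each point outside $K_n$, one of $g^\mu_{n,j}$ and $g^\nu_{n,j}$ vanishes, so $g^\mu_{n,j}\le\eta_{n,j}$ there. Hence $0\le H_{K_n}g^\mu_{n,j}\le\eta_{n,j}$. This function vanishes outside $U_{h_n,j}$, because every component of $K_n$ lies in one of the disjoint open intervals $U_{h_n,i}$, $i\in J_n$. This proves the bound on $s_n$.

By \eqref{balayage}, $\E\Delta_n=\int H_{K_N}\cdots H_{K_{n+1}}s_n\,dx$. The operator $H_{K_m}$ does not increase sup norms, and it enlarges supports by at most $24h_m$ on each side. As $\sum_{m\ge n}h_m\le48h_n$, the $j$th term of $s_n$ is mapped to a function bounded by $\eta_{n,j}$ and supported on an interval of length $Ch_n$. Integrate, sum over $j$, and apply Lemma~\ref{local}.
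\end{proof}

\begin{proof}[Proof of Theorem~\ref{mean-thm}]
The idea is to use the first bound of Lemma~\ref{local} on coarse scales and the second on fine scales, where scale is measured relative to the distance from the origin.

\medskip\noindent
Step 1. (Coarse scales): Let $\mu,\nu$ have compact support, and set $q:=48\kappa/\zeta\ge48$. Suppose that $|j|\le q$, $y\in V_{h,j}$ and $|y|\ge h$. Then $|y|/(q+24)\le h\le|y|$, which leaves $O(\log q)$ dyadic values of $h$ for each $y$. Thus
\[
\sum_n\ \sum_{j\in J_n,\,|j|\le q}h_n\eta_{n,j}\ls\zeta\log q .
\]

\noindent
Step 2. (Fine scales): If $|j|>q$ and $y\in V_{h,j}$, then $h\le2|y|/q$. Thus
\[
\sum_n\ \sum_{j\in J_n,\,|j|>q}h_n\eta_{n,j}\ls\int|f'(y)|\sum_{h\in2^\Z,\,h\le2|y|/q}h\ dy\ls\frac\kappa q\ls\zeta .
\]
Combine the two sums with \eqref{telescope} and Lemma~\ref{propagation}. Exchanging $\mu$ and $\nu$ and letting $N\to\infty$ gives $\E|T_\mu-T_\nu|\ls\zeta(1+\log(\kappa/\zeta))\le\kappa$.

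\medskip\noindent
Step 3. (Extend to $\mc P$): Given $X\sim\mu\in\mc P$, let $\mu_k$ be the law of the conditional expectation of $X$ along a sequence of finite $\sigma$-fields increasing to $\sigma(X)$. These conditional expectations converge in $L^2$, so $\kappa(\mu_k,\mu)\to0$ by \eqref{kappa}. By Step 2, $T_{\mu_k}$ converges in $L^1$ to a stopping time $T_\mu$ of the augmented Brownian filtration. For compactly supported $\mu$, this agrees with the earlier definition. By \eqref{d-int}, $B_{T_{\mu_k}}\to B_{T_\mu}$ in $L^2$, so $T_\mu$ embeds $\mu$. The estimate passes to the limit because $\zeta\le\kappa$ and both are metrics.
\end{proof}

The proof of Theorem~\ref{tail-thm} starts from the same decomposition \eqref{telescope} and is given in Appendix~\ref{tail-appendix}.

\section{Limits on the stability of embeddings}\label{lower-section}

The logarithm in Theorem~\ref{mean-thm} counts dyadic scales. We now show that every universal embedding must pay for each scale. The filtration is arbitrary, and we make no regularity assumption on $\mu\mapsto T_\mu$. Let $\mc P_k$ be the set of centered laws on $2^{-k}\Z\cap[-1,1]$.

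\begin{thm}[No universal embedding is Lipschitz]\label{lower-thm}\leavevmode
\begin{enumerate}
\item[(i)] For every universal embedding on $\mc P[-1,1]$ and every $\eps\in(0,1)$, there are $\mu,\nu$ with
\[
\zeta(\mu,\nu)\le\eps\qquad\text{and}\qquad\E|T_\mu-T_\nu|\ge\frac{\eps\log_2(1/\eps)}{5120}.
\]
\item[(ii)] For every integer $k\ge1$ and every universal embedding on $\mc P_k$, there are $\mu\ne\nu$ in $\mc P_k$ with $\E|T_\mu-T_\nu|\ge(1+k/32)\,\zeta(\mu,\nu)$.
\end{enumerate}
\end{thm}

The pairs we find are as simple as possible: one law is obtained from the other by splitting an atom.

\begin{defn}
A \emph{split} of width $h>0$ at $y\in h\Z$ is a pair $e=(\mu,\nu)$ of centered laws on $h\Z\cap[-1,1]$ such that $m:=\mu(\{y\})>0$ and
\[
\nu=\mu-m\delta_y+\tfrac m2(\delta_{y-h}+\delta_{y+h}).
\]
Its \emph{window} is $(y-h,y+h)$. Given a universal embedding, put $d_e:=d_{T_\mu,T_\nu}$, and define the \emph{leakage} $\lambda(e)$ as the integral of $d_e$ outside the window.
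\end{defn}

For a split, $u_\nu(x)-u_\mu(x)=m(h-|x-y|)^+$, so $\zeta(e)=mh^2$. By \eqref{d-def} and \eqref{d-int},
\begin{equation}\label{leak}
\E|T_\mu-T_\nu|\ge\zeta(e)+\lambda(e).
\end{equation}
One split can be embedded without leakage. The next lemma carries out a split in two mirror-image ways and shows that at least one of them leaks.

\begin{lem}\label{refine}
Let $e=(\mu,\nu)$ be a split of width $h$, and fix a universal embedding on a class containing the centered laws on $\frac h2\Z\cap[-1,1]$. There are six splits $e_1,\dots,e_6$, each of width $h/2$ or $h$, such that $\frac1{32}\le\zeta(e_i)/\zeta(e)\le\frac38$ and
\[
\sum_{i=1}^6\zeta(e_i)=\zeta(e),\qquad\sum_{i=1}^6\lambda(e_i)\ge\lambda(e)+\frac{\zeta(e)}{32}.
\]
\end{lem}

\begin{proof}
Step 1. (Two chains of splits): The measure $\mu-m\delta_y$ has no mass in $(y-h,y+h)$. Define $\rho_0,\dots,\rho_6$ by adding to it the following masses, in units of $m/16$:
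\[
\begin{array}{c|ccccc|c}
 & y-h & y-h/2 & y & y+h/2 & y+h & 32\,\zeta(\rho_{i-1},\rho_i)/\zeta(e)\\ \hline
\rho_0 & 0&0&16&0&0 & \\
\rho_1 & 0&8&0&8&0 & 8\\
\rho_2 & 4&0&4&8&0 & 4\\
\rho_3 & 4&2&0&10&0 & 2\\
\rho_4 & 5&0&1&10&0 & 1\\
\rho_5 & 5&0&6&0&5 & 5\\
\rho_6 & 8&0&0&0&8 & 12
\end{array}
\]
Then $\rho_0=\mu$ and $\rho_6=\nu$. Each pair $(\rho_{i-1},\rho_i)$ is a split, of width $h/2$ for $i\le5$ and of width $h$ for $i=6$. Reversing the five columns of masses gives a second chain $\bar\rho_0,\dots,\bar\rho_6$ with the same properties, and $\bar\rho_5=\rho_5$.

\medskip\noindent
Step 2. (A forced difference in local time): Let $w:=u_{\rho_5}$ and $S:=T_{\rho_4}\wedge T_{\bar\rho_4}$. The function $u_S$ is convex and lies below both $u_{\rho_4}$ and $u_{\bar\rho_4}$. Therefore
\begin{align*}
u_S(y)&\le\tfrac12u_{\bar\rho_4}(y-\tfrac h2)+\tfrac12u_{\rho_4}(y+\tfrac h2)\\
&=\tfrac12w(y-\tfrac h2)+\tfrac12w(y+\tfrac h2)-\tfrac{10m}{16}\cdot\tfrac h2\\
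&=w(y)+\tfrac{6m}{16}\cdot\tfrac h2-\tfrac{10m}{16}\cdot\tfrac h2=w(y)-\tfrac{mh}8 .
\end{align*}
Since $u_{\rho_4}(y)=u_{\bar\rho_4}(y)=w(y)$, formula \eqref{d-def} gives
\begin{equation}\label{forced}
\E\big|L^y_{T_{\rho_4}}-L^y_{T_{\bar\rho_4}}\big|\ge mh/4 .
\end{equation}
By the triangle inequality, one of the two splits $e'=(\rho_4,\rho_5)$ and $e'=(\bar\rho_4,\rho_5)$ has $d_{e'}(y)\ge mh/8$. We use the corresponding chain. The two cases are symmetric, so suppose it is the first, and set $e_i:=(\rho_{i-1},\rho_i)$.

\medskip\noindent
Step 3. (The difference leaks): At the times $T_{\rho_4}$, $T_{\rho_5}$ and their minimum, $B$ lies in $\frac h2\Z$. By \eqref{d-def}, the nonnegative function $d_{e_5}$ is therefore affine on $[y-h/2,y]$, and
\[
\int_{y-h/2}^yd_{e_5}(x)\,dx\ge\frac h4\cdot\frac{mh}8=\frac{\zeta(e)}{32}.
\]
This interval lies inside the window of $e$ and outside the window $(y,y+h)$ of $e_5$. In addition, all six windows lie inside that of $e$, and $\sum_id_{e_i}\ge d_e$ pointwise. So the region outside the window of $e$ contributes at least $\lambda(e)$ to $\sum_i\lambda(e_i)$. Adding the two contributions proves the lemma.
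\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower-thm}]
We accumulate the gain by recursive substitution, as in distortion lower bounds for diamond graphs \cite{NR03}. Start from the split $(\delta_0,\frac12\delta_{-1}+\frac12\delta_1)$, for which $\zeta=1$. Build a finite tree by repeatedly replacing a split with the six children from Lemma~\ref{refine}. Summing the lemma over the internal vertices gives
\[
\sum_{e\text{ leaf}}\zeta(e)=1,\qquad
\sum_{e\text{ leaf}}\lambda(e)\ge\frac1{32}\sum_{e\text{ internal}}\zeta(e)=\frac1{32}\sum_{e\text{ leaf}}\mathrm{depth}(e)\,\zeta(e).
\]
Hence some leaf satisfies $\lambda(e)\ge\mathrm{depth}(e)\,\zeta(e)/32$.

For (ii), refine every branch exactly $k$ times. This uses only laws in $\mc P_k$, and the claim follows from \eqref{leak}.

For (i), refine each split with $\zeta(e)\ge\eps$. The process terminates, since each refinement multiplies $\zeta$ by at most $3/8$. Every leaf has $\eps/32\le\zeta(e)<\eps$. Also $\zeta(e)\ge32^{-\mathrm{depth}(e)}$, so its depth is at least $\frac15\log_2(1/\eps)$. Now apply \eqref{leak}, noting that $5\cdot32\cdot32=5120$.
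\end{proof}

\begin{rem}
The bound \eqref{forced} also shows that Theorem~\ref{mean-thm} has no analogue for two successive marginals. Take $m=1$ and $y=0$, and let $\pi$ be the centered law on $\{-1,0,1\}$ with $u_\pi(0)=5h/8=u_{\rho_4}(0)$. It dominates $\rho_4$ and $\bar\rho_4$ in convex order. Suppose that $T\le U$ embed $(\rho_4,\pi)$ and $\bar T\le\bar U$ embed $(\bar\rho_4,\pi)$. No local time at $0$ accrues on $[T,U]$ or $[\bar T,\bar U]$, so $d_{U,\bar U}(0)\ge h/4$. Since $d_{U,\bar U}$ is affine on $[-1,0]$ and on $[0,1]$, we get $\E|U-\bar U|\ge h/4$. But $\zeta(\rho_4,\bar\rho_4)=5h^2/16$, so a square root is unavoidable even for one pair of inputs.
\end{rem}

\section{Applications}\label{app-section}

\subsection{Optimal moduli for all moments}

For $p>0$, define
\[
\omega_p(\eps):=\inf_{(T_\mu)}\ \sup\big\{\E|T_\mu-T_\nu|^p:\mu,\nu\in\mc P[-1,1],\ \zeta(\mu,\nu)\le\eps\big\},
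\]
where the infimum runs over all universal embeddings on $\mc P[-1,1]$, randomized or not.

\begin{cor}[Optimal moduli]\label{moduli}
For $0<\eps\le1/2$, with constants depending only on $p$,
\[
\omega_p(\eps)\asymp\begin{cases}\eps^p&\text{if }0<p<1,\\ \eps\log(1/\eps)&\text{if }p=1,\\ \eps&\text{if }p>1.\end{cases}
\]
For $k\ge1$, the best Lipschitz constant from $\zeta$ to $L^1$ of a universal embedding on $\mc P_k$ has order $k$. The embedding of Theorem~\ref{mean-thm} attains all of these orders.
\end{cor}

\begin{proof}
On $\mc P[-1,1]$ we have $\kappa\le2$, and $\phi(z):=z(1+\log(2/z))$ is increasing on $(0,2]$. So the case $p=1$ follows from Theorems~\ref{mean-thm} and \ref{lower-thm}(i). On $\mc P_k$, the function $u_\mu-u_\nu$ is affine between grid points, which gives $\kappa\le2^{k+2}\zeta$. The Lipschitz constant then follows from Theorems~\ref{mean-thm} and \ref{lower-thm}(ii).

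Let $D:=|T_\mu-T_\nu|$. For $p<1$, integrate the bound $\P(D>t)\le\min(1,C\eps/t)$ from Theorem~\ref{tail-thm}. For $p>1$, use this bound for $t\le1$. Since $B$ remains in $[-1,1]$ until $T_\mu\vee T_\nu$, the Markov property at $(T_\mu\wedge T_\nu)+1$ gives $\P(D>t)\ls e^{-ct}\,\P(D>1)\ls\eps e^{-ct}$ for $t\ge1$, with $c>0$ absolute. This proves the upper bounds.

For the remaining lower bounds, take $\mu=\delta_0$, so that $T_\mu=0$. The Burkholder--Davis--Gundy inequality gives $\E T_\nu^p\ge c_p\int|x|^{2p}\,d\nu$. Choose $\nu=\frac12(\delta_{-\sqrt\eps}+\delta_{\sqrt\eps})$ for $p<1$, and $\nu=(1-\eps)\delta_0+\frac\eps2(\delta_{-1}+\delta_1)$ for $p>1$.
\end{proof}

In particular, randomization improves none of these moduli by more than a constant factor.

\subsection{Stopping times and empirical resolution}

Let $\mu\in\mc P[-1,1]$, and draw $X_1,X_2,\dots$ iid from $\mu$, independently of $B$. As in \cite{Rab25}, let $\mc F_n$ be generated by the sets $(-\infty,X_i]$ with $i\le n$. Write $\nu\sim_n\mu$ if $\nu\in\mc P[-1,1]$ has the same mass and first moment as $\mu$ on every cell of $\mc F_n$. The next result shows how accurately these data determine the stopping time, for an embedding that is fixed before any samples are drawn.

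\begin{cor}[Uniform convergence of stopping times]
Suppose $\mu$ has a density that is at least $\gamma^{-1}$ on $[-1,1]$. For the embedding of Theorem~\ref{mean-thm} and all $n\ge2$,
\[
\frac1{n^2}\ls\E\Big[\sup_{\nu\sim_n\mu}\E_B|T_\nu-T_\mu|\Big]\ls\frac{\log n}{n^2},
\]
with constants depending only on $\gamma$. Here $\E_B$ averages over $B$, and $\E$ is outer expectation over the samples. The lower bound holds for every universal embedding.
\end{cor}

\begin{proof}
Let $A$ range over the cells of $\mc F_n$ in $[-1,1]$, and obtain $\rho$ by moving the $\mu$-mass of each cell to its barycenter. If $\nu\sim_n\mu$, then $\rho$ precedes both $\mu$ and $\nu$ in convex order. Hence
\[
\zeta(\mu,\nu)\le\Var\mu+\Var\nu-2\Var\rho\le Y_n:=\frac12\sum_A\mu(A)\diam(A)^2\le2 .
\]
The cell containing a given point has length greater than $r$ with probability at most $2e^{-nr/(2\gamma)}$, so $\E Y_n\le8\gamma^2/n^2$. Theorem~\ref{mean-thm} bounds the supremum by $C\phi(Y_n)$, with $\phi$ as in the preceding proof. Since $\phi$ is concave, Jensen's inequality gives the upper bound.

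For the lower bound, take $\nu=\rho$. There are at most $n+1$ cells, so
\[
\zeta(\mu,\rho)\ge\sum_A\frac{\diam(A)^3}{12\gamma}\ge\frac{2}{3\gamma(n+1)^2}.
\]
Now apply Proposition~\ref{pair}.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{tail-thm}}\label{tail-appendix}

We keep the notation of Section~\ref{mean-subsection}. Lemma~\ref{propagation} bounds $\E\Delta_n$ by $C\zeta$ at every scale, and these bounds are not summable. We instead estimate one moment below the first and one above it, and combine them as in Marcinkiewicz interpolation.

\begin{lem}\label{moments}
For $1\le n\le N$,
\[
\E\Delta_n^2\ls\zeta h_n^2\qquad\text{and}\qquad\E\Delta_n^{3/4}\ls\zeta h_n^{-1/2}.
\]
\end{lem}

\begin{proof}
Fix $n$, and write $S_m:=S_{n,m}$ and $S'_m:=S'_{n,m}$ for the times in \eqref{hybrid}.

\medskip\noindent
Step 1. (Second moment): Between $T^\mu_{n-1}$ and $S'_N$, the path has oscillation at most $24\sum_{m\ge n}h_m\ls h_n$. So for $s\ge0$, \eqref{d-int} gives
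\[
\E(\Delta_n-s)^+=\E\big(B_{S'_N}-B_{(S_N+s)\wedge S'_N}\big)^2\ls h_n^2\,\P(\Delta_n>s).
\]
Integrating in $s$ yields $\E\Delta_n^2\ls h_n^2\,\E\Delta_n\ls\zeta h_n^2$.

\medskip\noindent
Step 2. (Initial displacement): Let $b:=B_{S_n}$, which takes finitely many values, and let $\alpha:=\E|B_{S'_n}-b|$. For each $x$, the conditional expectation of $|B_{S'_n}-x|-|b-x|$ given $\mc G_{S_n}$ is nonnegative. Therefore
\[
\E\big[|B_{S'_n}-b|;\,b=x\big]\le s_n(x).
\]
Every value of $b$ is an atom of $B_{T^\mu_{n-1}}$, and so a corner of $u^\mu_{n-1}$, or else an endpoint of a component of $K_n$. By Lemma~\ref{local}, each $U_{h_n,j}$ with $j\in J_n$ contains at most $C$ such values. Summing over $x$ and using Lemmas~\ref{propagation} and \ref{local}, we get
\begin{equation}\label{alpha}
\alpha\ls\sum_{j\in J_n}\eta_{n,j}\ls\zeta/h_n .
\end{equation}

\noindent
Step 3. (Local time at $b$): For $m\ge n$, let $\psi_b:=H_{K_{n+1}}\cdots H_{K_m}|\cdot-b|$. This function is $1$-Lipschitz. Since $b$ is $\mc G_{S_n}$-measurable, Tanaka's formula and \eqref{balayage} give
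\begin{equation}\label{localtime}
\E\big[L^b_{S'_m}-L^b_{S_m}\big]=\E|B_{S'_m}-b|-\E|B_{S_m}-b|=\E\big[\psi_b(B_{S'_n})-\psi_b(b)\big]\le\alpha .
\end{equation}

\noindent
Step 4. (Follow the two times until they merge): Set $\tau_{n-1}:=S_n$ and $\tau_n:=S'_n$. For $m>n$, set
\[
\tau_m:=\begin{cases}S'_m&\text{if }S_m<\tau_{m-1},\\ \tau_{m-1}&\text{otherwise.}\end{cases}
\]
These are increasing stopping times with $\tau_m\le S'_m$. We claim that for each $m\ge n$, either $\tau_m=S'_m$ or $S_m=S'_m$. This is clear for $m=n$ and in the first case of the definition. In the second case, induction leaves two possibilities. If $S_{m-1}=S'_{m-1}$, then $S_m=S'_m$. If instead $S'_{m-1}=\tau_{m-1}\le S_m$, then $B_{S_m}\notin K_m$ forces $S'_m\le S_m$. This proves the claim, and it follows that
\begin{equation}\label{cover}
\Delta_n\le\tau_N-S_n=\sum_{m=n}^ND_m,\qquad D_m:=\tau_m-\tau_{m-1}.
\end{equation}

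Each interval $(\tau_{m-1},\tau_m]$ is contained in $(S_m,S'_m]$. Summing \eqref{localtime} therefore gives
\[
\E|B_{\tau_m}-b|=\E\big[L^b_{\tau_m}-L^b_{S_n}\big]\le(m-n+1)\alpha,
\]
and so $\beta_m:=\E|B_{\tau_m}-B_{\tau_{m-1}}|\le2(m-n+1)\alpha$.

If $m>n$ and $D_m>0$, then $S_{m-1}<S'_{m-1}$. By the claim, $\tau_{m-1}=S'_{m-1}$ and $\tau_m=\Phi_{K_m}(\tau_{m-1})$. Also $\tau_n=\Phi_{O_n^\mu}(\tau_{n-1})$. Thus for every $m\ge n$, the martingale
\[
M_s:=B_{(\tau_{m-1}+s)\wedge\tau_m}-B_{\tau_{m-1}}
\]
is bounded by $24h_m$.

\medskip\noindent
Step 5. (From displacement to duration): We have $\E D_m=\E M_\infty^2\le24h_m\beta_m$. For $t>0$, let $\sigma$ be the first time that $|M|$ reaches $\sqrt t$. Doob's inequality gives $\P(\sigma<\infty)\le\beta_m/\sqrt t$, and $\E[D_m\wedge\sigma]=\E M_\sigma^2\le\sqrt t\,\beta_m$. By Markov's inequality,
\[
\P(D_m>t)\le\beta_m\min\Big(\frac2{\sqrt t},\frac{24h_m}t\Big).
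\]
Integrating against $\frac34t^{-1/4}\,dt$ gives $\E D_m^{3/4}\ls\beta_mh_m^{1/2}$. Finally, \eqref{cover}, the subadditivity of $x^{3/4}$ and \eqref{alpha} give
\[
\E\Delta_n^{3/4}\ls\alpha\sum_{m\ge n}(m-n+1)h_m^{1/2}\ls\alpha h_n^{1/2}\ls\zeta h_n^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tail-thm}]
First let $\mu,\nu$ have compact support, and divide the sum in \eqref{telescope} at the scale $\sqrt t$. There are 24 steps per dyadic scale. For the coarse scales, Lemma~\ref{moments} and subadditivity give
\[
\P\Big(\sum_{n:\,h_n>\sqrt t}\Delta_n>\frac t2\Big)\ls t^{-3/4}\sum_{n:\,h_n>\sqrt t}\zeta h_n^{-1/2}\ls\frac\zeta t .
\]
For the fine scales, Lemma~\ref{moments} and Minkowski's inequality give
\[
\P\Big(\sum_{n:\,h_n\le\sqrt t}\Delta_n>\frac t2\Big)\ls t^{-2}\Big(\sum_{n:\,h_n\le\sqrt t}\sqrt\zeta\,h_n\Big)^2\ls\frac\zeta t .
\]
Exchanging $\mu$ and $\nu$, we obtain $\P(|T^\mu_N-T^\nu_N|>t)\ls\zeta/t$, uniformly in $N$. By Fatou's lemma, the bound persists as $N\to\infty$. It also persists under the $L^1$ limits in Step 3 of the proof of Theorem~\ref{mean-thm}, so it holds for all $\mu,\nu\in\mc P$.
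\end{proof}

\end{document}
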